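# The Exact Privacy-Utility Trade-off for Hypothesis Testing under Mutual Information Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When respondents randomize their data before a hypothesis test, the error exponent of the test is traded against the information leaked about each respondent. Liao, Sankar, Tan and Calmon posed this trade-off for $m$ hypotheses with mutual information leakage, and solved a Euclidean approximation of it for small leakage. We solve the original problem. At every leakage level, we characterize the optimal mechanisms and give a fully polynomial approximation scheme for fixed $m$. In the high privacy regime we find the exact slope of the trade-off, and prove that $2m-1$ output symbols always attain it while $2m-2$ may not. For two hypotheses, the Euclidean slope is generically smaller than the true one. If all source probabilities are at least $\delta$, the worst ratio of the two slopes is $(1+o(1))/(2\delta\ln(1/\delta))$ for $m=2$ and $\Theta(1/\delta)$ for $m\ge3$. The results cover relative entropy and all Rényi orders in $(0,1)$.

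**Index Terms:** Hypothesis testing, privacy mechanism, mutual information, relative entropy, Rényi divergence, Euclidean information theory.

## I. Introduction

A survey can reveal which of several distributions describes a population while disclosing little about a typical respondent. Each respondent passes a sample through a noisy channel, called a privacy mechanism, and the analyst tests the outputs. The designer wants the most informative outputs that a given leakage budget allows.

Liao, Sankar, Tan and Calmon [1] measure leakage by the mutual information (MI) between a sample and its output, with one budget for each hypothesis. They measure utility by the divergences that govern the error exponents. The resulting privacy-utility trade-off (PUT) is not a convex program. They therefore take a mechanism whose rows are close to a fixed positive distribution and replace every divergence by a quadratic form. Their main theorems solve this Euclidean problem, in closed form for two hypotheses and by a semidefinite program (SDP) for more. They leave general leakage levels open.

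A mechanism can also leak little by using a very informative output very rarely. Quadratic forms do not describe such outputs. We show that they change the leading term of the trade-off, the optimal mechanism and the size of the output alphabet.

### A. Our Contributions

1. For all budgets, we express the PUT as a convex minimization and give necessary and sufficient conditions for a mechanism to be optimal (Theorem 1). For fixed $m$, a convex program of polynomial size approximates the optimum to any relative accuracy (Theorem 2).
2. For budgets of order $t$, we determine the optimal utility up to $O(t^2)$ (Theorem 3). For two hypotheses, the slope is a min-max over two scalars. Whenever the Euclidean approach falls short, a three-output mechanism attains it (Theorem 4).
3. The Euclidean approach falls short for almost every pair of hypotheses, at all but finitely many budget ratios. We find its worst-case loss, with the sharp asymptotic constant for $m=2$ (Theorems 5 and 7).
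4. The optimal slope requires exactly $2m-1$ outputs in the worst case, however large the source alphabet is. For $m=2$, binary outputs suffice for the Euclidean problem [1, Theorem 1]. In the true problem they guarantee half of the slope, and no larger fraction (Theorem 6).

### B. Related Work

To our knowledge, [1] and its conference version [2] remain the closest results, and neither the value of this PUT nor its initial slope has been determined. Braverman et al. [3] bound the squared Hellinger distance between the output distributions by a multiple of the leakage, with an unspecified universal constant. Barnes and Özgür [4] prove a related bound for Fisher information.

More is known under other privacy metrics. Maximal leakage is treated in [5]. For local differential privacy, Kairouz et al. [6] write the utility as a sum of sublinear functions of the columns of the mechanism, a decomposition that we also use. Pensia et al. [7] describe optimal mechanisms for two hypotheses, and Ravi [8] gives an additive approximation algorithm for fixed $m$. The feasible sets in these works are polyhedral, unlike ours.

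Several of our tools come from neighboring problems. The duality argument is the convex envelope method of Witsenhausen and Wyner [9], extended to $f$-divergences by Hsu et al. [10]. Optimality conditions of exponential form are familiar from rate-distortion theory [11], the information bottleneck [12] and rational inattention [13]. Quantization by levels of a divergence appears in Bhatt et al. [14].

The role of rare symbols is also known in other settings, including capacity per unit cost [15]. Anantharam et al. [16] used them to show that the strong data processing constant can exceed its local value. Ngampruetikorn and Schwab [17] use them to analyze the onset of the information bottleneck. Makur and Zheng [18] bound the ratio of global to local contraction coefficients by the reciprocal of the smallest source probability, and the upper bound in Theorem 7 is an analogue of theirs. These works have one cost and one utility. Here $m$ leakages and $m-1$ utilities interact, which is why several rare outputs can be necessary.

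### C. Notation

Logarithms are natural. Distributions are row vectors and functions on the source alphabet are column vectors, so $pw=\sum_xp(x)w(x)$. The all-ones vector is $\mathbf 1$, and $e_i$ is a standard basis vector. Quotients, exponentials and inequalities of vectors are taken entrywise. We write $\mathrm{Var}_k$ for variance under $p_k$, and $\phi(y)=y\ln y-y+1$.

## II. Problem Formulation

### A. Hypotheses and Utility

Let $p_1,\dots,p_m$ be strictly positive distributions on an alphabet $\mathcal X$ of size $M$, with $\Delta_k=p_k-p_1\ne0$ for $k\ge2$. A mechanism $W$ is a row stochastic matrix with any finite number of outputs. It is applied independently to each sample.

Fix $\alpha\in(0,1]$, and define $f$ by
$$f(1)=f'(1)=0,\qquad f''(\ell)=\ell^{\alpha-2}.$$
Let $D_f(q\|q')=\sum_yq'(y)f(q(y)/q'(y))$. For $\alpha=1$ we have $f=\phi$, and $D_f$ is relative entropy. For $\alpha<1$, the Rényi divergence is
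$$D_\alpha=\frac{1}{\alpha-1}\ln\big(1-\alpha(1-\alpha)D_f\big),$$
which is increasing in $D_f$. Thus $D_f$ covers both settings of [1].

### B. The Privacy-Utility Trade-off

For budgets $\epsilon\in(0,\infty)^m$, the PUT is
$$U(\epsilon)=\sup_W\Big\{\min_{2\le k\le m}D_f(p_kW\|p_1W)\ :\ I(p_k,W)\le\epsilon_k,\ 1\le k\le m\Big\}.\tag{1}$$
The high privacy regime concerns $U(t\epsilon)$ as $t\downarrow0$.

### C. Utility and Leakage of One Output

A *column* is a nonzero vector $w\ge0$ on $\mathcal X$. A mechanism is a finite list of columns that sum to $\mathbf 1$. Put $\ell_k(w)=p_kw/p_1w$ and
$$u_k(w)=(p_1w)\,f(\ell_k(w)),\qquad c_k(w)=(p_kw)\sum_xp_k(x)\,\phi\Big(\frac{w(x)}{p_kw}\Big).\tag{2}$$
Summing $u_k$ and $c_k$ over the columns of $W$ gives $D_f(p_kW\|p_1W)$ and $I(p_k,W)$, respectively. Both functions are continuous and homogeneous of degree one. They vanish on constant columns, and $c_k>0$ on all others.

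Define two vectors in $\mathbb R^{2m-1}$:
$$\Phi(w)=\big((u_k(w))_{k\ge2},\,(c_k(w))_{k\ge1}\big),\qquad Q(h)=\tfrac12\big(((\Delta_kh)^2)_{k\ge2},\,(\mathrm{Var}_kh)_{k\ge1}\big).$$

**Lemma 1.** *The map $\Phi$ is analytic near $\mathbf 1$. For $\|h\|_\infty\le1/4$, each coordinate of $\Phi(\mathbf 1+h)$ is $1+O(\|h\|_\infty)$ times the same coordinate of $Q(h)$.*

*Proof.* Both $f(1+y)$ and $\phi(1+y)$ are analytic for $|y|\le2/3$ and equal $\frac12y^2(1+O(|y|))$ there. In (2), take $y=\Delta_kh/(1+p_1h)$ and $y=(h(x)-p_kh)/(1+p_kh)$, respectively. ∎

## III. The Exact Trade-off and Its High Privacy Limit

### A. Arbitrary Leakage Levels

Let $\lambda=(\lambda_2,\dots,\lambda_m)$ be a probability vector, let $\eta\in[0,\infty)^m$, and let $\nu$ be a real row vector on $\mathcal X$. Call $(\lambda,\eta,\nu)$ *admissible* if
$$J(w):=\sum_{k\ge2}\lambda_ku_k(w)-\sum_{k\ge1}\eta_kc_k(w)-\nu w\le0\quad\text{for every column }w.\tag{3}$$
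The admissible triples form a convex set. We will reduce (3) to a condition with only $m-1$ parameters.

For $b>0$, let $g_k(x,b)=p_1(x)f(b)+f'(b)\,(p_k(x)-b\,p_1(x))$. Convexity of $f$ gives
$$\sum_xg_k(x,b)w(x)=(p_1w)\big[f(b)+f'(b)(\ell_k(w)-b)\big]\le u_k(w),\tag{4}$$
with equality at $b=\ell_k(w)$. For $\eta\ne0$, put $r=\sum_k\eta_kp_k$. For a positive vector $\ell=(1,\ell_2,\dots,\ell_m)$, put
$$K_\ell(x)=\exp\Bigg(\frac{\sum_{k\ge2}\big[\lambda_kg_k(x,\ell_k)+\eta_kp_k(x)\ln\ell_k\big]-\nu(x)}{r(x)}\Bigg).\tag{5}$$

**Theorem 1.** *The supremum in (1) is attained, and the following hold.*

1. *$U(\epsilon)=\min\{\eta\cdot\epsilon+\nu\mathbf 1:(\lambda,\eta,\nu)\text{ admissible}\}$. If $U(\epsilon)<\min_{k\ge2}D_f(p_k\|p_1)$, every minimizer has $\eta\ne0$.*
2. *A triple with $\eta\ne0$ is admissible if and only if*
$$rK_\ell\le\eta\cdot\ell\qquad\text{for all }\ell_2,\dots,\ell_m>0.\tag{6}$$
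*In that case, $J(w)=0$ if and only if*
$$w=(p_1w)\,K_{\ell(w)}.\tag{7}$$
3. *Fix a minimizer with $\eta\ne0$. A feasible mechanism is optimal if and only if all its columns satisfy (7), its $k$th leakage equals $\epsilon_k$ whenever $\eta_k>0$, and its $k$th divergence attains the minimum in (1) whenever $\lambda_k>0$.*

The proof is in Appendix A. By (5) and (7), an optimal mechanism is a softmax rule whose outputs are labeled by their own likelihood ratios. Fixing these labels in advance makes the problem convex, as we show next.

Let $\mathcal I$ be the smallest interval containing all ratios $p_k(x)/p_1(x)$, and let $F=\max_{\mathcal I}f$. Set
$$\pi=\min\{1,\ \min_k\epsilon_k/\ln M\},\qquad U_0=\pi\min_{k\ge2}D_f(p_k\|p_1).$$
Publishing the sample with probability $\pi$ and erasing it otherwise shows that $U_0\le U(\epsilon)$. For $\gamma\in(0,1/2)$, let $\mathcal L$ consist of $1$ and all $b\in\mathcal I$ such that $f(b)=\gamma U_0(1+\gamma)^j$ for some integer $j\ge0$. Then
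$$|\mathcal L|\le3+\frac4\gamma\ln\frac{F}{\gamma U_0}.$$

**Theorem 2.** *Over mechanisms with output alphabet $\mathcal L^{m-1}$, consider the convex program*
$$\max_W\ \min_{k\ge2}\sum_{x,\ell}W(\ell|x)\,g_k(x,\ell_k)\qquad\text{s.t. }\ I(p_k,W)\le\epsilon_k,\quad1\le k\le m.\tag{8}$$
*Its value is at least $(1-2\gamma)U(\epsilon)$. The utility of every such mechanism is at least its objective value in (8).*

*Proof.* The objective is concave and MI is convex in $W$. The last assertion follows from (4).

Take an optimal mechanism for (1). For each column $w$ and each $k$, round $\ell_k(w)$ toward $1$ to the nearest point $b_k\in\mathcal L$. Then
$$f(b_k)\ge\frac{f(\ell_k(w))-\gamma U_0}{1+\gamma},\qquad f'(b_k)(\ell_k(w)-b_k)\ge0.$$
Relabel this output as $(b_2,\dots,b_m)$ and merge outputs with equal labels. By data processing, no leakage increases. By (4), the objective in (8) is at least $(U(\epsilon)-\gamma U_0)/(1+\gamma)\ge(1-2\gamma)U(\epsilon)$. ∎

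**Remark 1.** For fixed $m$ and $\alpha$, the size of (8) is polynomial in $1/\gamma$ and in the length of the input. Standard convex programming therefore gives a fully polynomial approximation scheme for (1).

### B. The High Privacy Limit

Setting $\nu=0$ in Theorem 1 defines
$$V(\epsilon)=\min\{\eta\cdot\epsilon:(\lambda,\eta,0)\text{ admissible}\}.\tag{9}$$

**Theorem 3.** *There is a constant $C$, depending on the hypotheses, $\alpha$ and $\epsilon$, such that*
$$tV(\epsilon)-Ct^2\le U(t\epsilon)\le tV(\epsilon)\qquad\text{for all }t>0.$$

To compare with [1], consider a family of mechanisms $W_t$ that are feasible for the budgets $t\epsilon$. Its *slope* is the limit superior, as $t\downarrow0$, of its utility divided by $t$. Call the family *Euclidean* if every column of $W_t$ has the form $a(\mathbf 1+h)$ with $\|h\|_\infty\le\rho_t$, where $\rho_t\to0$. This is the perturbation model of [1, Proposition 1] with vanishing radius. It includes the mechanisms of that paper, after any rescaling that makes them feasible.

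**Proposition 1.** *Let $\Sigma_k=\mathrm{diag}(p_k)-p_k^Tp_k$. The largest slope of a Euclidean family is*
$$V_E(\epsilon)=\max_{B\succeq0}\Big\{\min_{k\ge2}\tfrac12\Delta_kB\Delta_k^T\ :\ \tfrac12\mathrm{Tr}(\Sigma_kB)\le\epsilon_k,\ 1\le k\le m\Big\}.\tag{10}$$

Both results are proved in Appendix B.

**Remark 2.** The SDP in [1] has $\mathrm{diag}(p_k)$ in place of $\Sigma_k$, so its value is at most $V_E$. We use the stronger benchmark $V_E$ throughout. Clearly $V_E\le V$.

## IV. Binary Hypothesis Testing in the High Privacy Regime

### A. The Optimal Mechanism

Let $m=2$. For $\theta\in[0,1]$, write $\bar\theta=1-\theta$ and
$$r_\theta=\bar\theta p_1+\theta p_2,\qquad c^\theta=\bar\theta c_1+\theta c_2,\qquad\epsilon(\theta)=\bar\theta\epsilon_1+\theta\epsilon_2,\qquad Z_\theta(x)=\frac{p_2(x)-p_1(x)}{r_\theta(x)}.$$
The function $Z_\theta$ has mean zero under $r_\theta$. Let $\chi(\theta)$ and $\kappa(\theta)$ be its second and third moments, and let $\sigma(\theta)=1/\chi(\theta)-\theta\bar\theta$. Define
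$$R_\theta(\tau)=\frac{u_2(e^{\tau Z_\theta})}{c^\theta(e^{\tau Z_\theta})}\quad(\tau\ne0),\qquad R_\theta(0)=\frac1{\sigma(\theta)}.$$

**Theorem 4.** *We have $\sigma>0$ on $[0,1]$, the maximum $s(\theta)=\max_{\tau\in\mathbb R}R_\theta(\tau)$ is attained, and*
$$V(\epsilon)=\min_{0\le\theta\le1}\epsilon(\theta)\,s(\theta),\qquad V_E(\epsilon)=\min_{0\le\theta\le1}\epsilon(\theta)\,R_\theta(0).\tag{11}$$
*Let $\theta$ attain the first minimum.*

1. *If $s(\theta)=R_\theta(0)$, then $V(\epsilon)=V_E(\epsilon)$.*
2. *Otherwise, there are maximizers $\tau_1,\tau_2$ of $R_\theta$ and weights $\beta_1,\beta_2\ge0$ such that*
$$\beta_1c_k(e^{\tau_1Z_\theta})+\beta_2c_k(e^{\tau_2Z_\theta})\le\epsilon_k,\qquad k=1,2,\tag{12}$$
*with equality for $k=1$ if $\theta<1$ and for $k=2$ if $\theta>0$. If $\theta\in\{0,1\}$, one can take $\beta_2=0$. For any such choice, all small $t$, and a suitable $t'=t-O(t^2)$, the mechanism*
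$$W(j|x)=t'\beta_je^{\tau_jZ_\theta(x)}\quad(j=1,2),\qquad W(0|x)=1-W(1|x)-W(2|x)\tag{13}$$
*meets the budgets $t\epsilon$ and has utility $U(t\epsilon)-O(t^2)$.*

The proof is in Appendix C.

**Remark 3.** The perturbation vector in [1, Theorem 2] is a multiple of $Z_\theta$ for some $\theta$. The true solution exponentiates a vector of this form, and the Euclidean solution corresponds to the single point $\tau=0$. Under (13), most respondents disclose almost nothing. A fraction of order $t$ disclose an amount that does not vanish with $t$. An MI constraint permits this because it limits only average disclosure.

### B. The Loss of Euclidean Mechanisms

The derivative of $R_\theta$ at zero has the sign of
$$S(\theta)=\frac{\kappa(\theta)}{\chi(\theta)^3}-\theta\bar\theta(1-2\theta)+(3\theta+\alpha-2)\,\sigma(\theta).$$
Let $\Gamma_m(\delta)$ be the supremum of $V/V_E$ over all alphabets, all budgets and all $m$ hypotheses whose probabilities are at least $\delta$.

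**Theorem 5.** *Let $m=2$.*

1. *If $S(0)S(1)\ne0$, then $V(\epsilon)>V_E(\epsilon)$ for all but finitely many ratios $\epsilon_2/\epsilon_1$. On every alphabet, this condition holds for Lebesgue-almost every pair $(p_1,p_2)$.*
2. *As $\delta\downarrow0$,*
$$\Gamma_2(\delta)=\frac{1+o(1)}{2\delta\ln(1/\delta)}.$$

The proof is in Appendix D. For the upper bound, we convert an arbitrary mechanism into a feasible matrix for (10), one column at a time.

### C. Binary Sources

The numerical study in [1] assumes binary outputs for tractability. With two hypotheses and a binary source, this loses nothing at any leakage level.

**Proposition 2.** *Let $m=M=2$ and $U(\epsilon)<D_f(p_2\|p_1)$. After proportional columns are merged, every optimal mechanism has two outputs.*

### D. The Rényi Divergence Setting

For $\alpha<1$, Theorem 3 shows that the optimal Rényi divergence is $\alpha tV(\epsilon)+O(t^2)$. The value $V_E$ does not depend on $\alpha$, which reflects the reduction of the Rényi setting to relative entropy in [1]. That reduction fails for the true problem.

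**Corollary 1.** *Let $p_1=(1-q,q)$ and $p_2=(q,1-q)$, with $0<q<1/2$. If $\alpha=1$ and $\epsilon_1\le\epsilon_2$, then $V=V_E$. If $\alpha<1$ and $\epsilon_1<\epsilon_2$, then $V>V_E$.*

Proposition 2 and Corollary 1 are proved in Appendix E.

## V. $m$-ary Hypothesis Testing in the High Privacy Regime

Let $U_N$ be the value of (1) over mechanisms with at most $N$ outputs, and let
$$V_N(\epsilon)=\limsup_{t\downarrow0}\,U_N(t\epsilon)/t.$$

**Theorem 6.** *Let $m\ge2$ and $\alpha\in(0,1]$.*

1. *For every instance, $U_{2m-1}(t\epsilon)=tV(\epsilon)-o(t)$.*
2. *There is an instance with $M=2m-1$ and equal budgets for which $V_{2m-2}<V$.*
3. *For $m=2$, the infimum of $V_2/V$ over all instances is $1/2$.*

The proof is in Appendix F. In the instance of part 2, each alternative hypothesis needs one rare output that favors it and one that counts against it. A last output takes the remaining probability.

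With three or more hypotheses, the binding leakage constraint can belong to a hypothesis outside the hardest pair. This removes the logarithm in Theorem 5.

**Theorem 7.** *For $m\ge3$ and $0<\delta<1/2$,*
$$\frac{e}{8\delta}\le\Gamma_m(\delta)\le\frac1\delta.$$

The proof is in Appendix D.

## VI. Numerical Results

We take $\alpha=1$, $\epsilon=\mathbf 1$ and binary sources $p_k=(q_k,1-q_k)$. Then
$$V_E=\frac{\min_{k\ge2}(q_k-q_1)^2}{\max_kq_k(1-q_k)},\qquad V\ge\frac{\min_{k\ge2}q_1\phi(q_k/q_1)}{\max_kq_k\ln(1/q_k)}.\tag{14}$$
The equality follows from (10). The inequality comes from the mechanism with a small multiple of $e_1$ as one column and its complement as the other.

The first four rows below are examples from [1], up to the order of the two symbols. The row for Pair 2 uses Corollary 1, and the others use (14).

| Instance | $(q_1,\dots,q_m)$ | $V_E$ | $V$ | $V/V_E$ |
|---|---|---|---|---|
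| Pair 1 | $(0.45,\,0.05)$ | $0.6465$ | $\ge0.807$ | $\ge1.24$ |
| Pair 2 | $(0.95,\,0.05)$ | $17.05$ | $17.05$ | $1$ |
| Pair 4 | $(0.10,\,0.05)$ | $0.02778$ | $\ge0.0666$ | $\ge2.39$ |
| Triple 2 | $(0.15,\,0.10,\,0.20)$ | $0.01563$ | $\ge0.0234$ | $\ge1.49$ |
| Rare attribute | $(0.001,\,0.002)$ | $0.000501$ | $\ge0.03107$ | $\ge62$ |

For Pairs 1 and 4 and Triple 2, the approximate and optimal utilities are reported in [1] to agree at very small leakage. Both tend to zero there, but their ratio does not tend to one.

## VII. Concluding Remarks

We have characterized the MI-constrained trade-off and its optimal mechanisms at all leakage levels. In the high privacy regime, we have found the slope, the number of outputs it requires and the worst-case loss of Euclidean mechanisms. That loss is largest for rare attributes, where the gain comes from exposing a small number of respondents. This matters when choosing MI as a privacy metric.

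Two questions remain. Theorem 6 concerns the slope, and we have not determined how many outputs an exact optimizer needs at a given positive budget. The complexity of (1) when $m$ is part of the input is also open.

## Appendix A: Proof of Theorem 1

*Part 1.* For a feasible $W$ and an admissible triple, summing (3) over the columns gives
$$\min_{k\ge2}D_f(p_kW\|p_1W)\le\sum_{k\ge2}\lambda_kD_f(p_kW\|p_1W)\le\sum_k\eta_kI(p_k,W)+\nu\mathbf 1\le\eta\cdot\epsilon+\nu\mathbf 1.\tag{15}$$

Let $\mathcal K$ be the convex cone generated by the vectors $(\Phi(w),w)$. Those with $\sum_xw(x)=1$ form a compact set in a hyperplane that misses the origin. Hence $\mathcal K$ is closed, and its slice with last component $\mathbf 1$ is compact. This slice consists of the utility and leakage vectors of all mechanisms, so the supremum in (1) is attained.

Enlarge $\mathcal K$ to the convex cone
$$\mathcal K'=\{(u',c',b):u'\le u\text{ and }c'\ge c\text{ for some }(u,c,b)\in\mathcal K\}.$$
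The point $(U(\epsilon)\mathbf 1,\epsilon,\mathbf 1)$ belongs to $\mathcal K'$ and is not interior. So there is a nonzero functional $\lambda\cdot u'-\eta\cdot c'-\nu b$ that is nonpositive on $\mathcal K'$ and zero at this point. The definition of $\mathcal K'$ forces $\lambda,\eta\ge0$.

Suppose that $\lambda=0$. Every $(c',b)$ near $(\epsilon,\mathbf 1)$ occurs in $\mathcal K'$, because the single column $b$ has leakage near zero. The linear function $\eta\cdot c'+\nu b$ then has a local minimum, so $\eta=0$ and $\nu=0$. This is a contradiction.

We may therefore normalize $\lambda$ to sum to one. The triple is then admissible and has value $U(\epsilon)$. Finally, if a minimizer has $\eta=0$, summing (3) over the columns $e_x$ gives $U(\epsilon)=\nu\mathbf 1\ge\min_{k\ge2}D_f(p_k\|p_1)$.

*Part 2.* For $b>0$,
$$\sum_xp_k(x)\Big[w(x)\ln\frac{w(x)}b-w(x)+b\Big]=c_k(w)+b\,\phi\Big(\frac{p_kw}b\Big)\ge c_k(w).\tag{16}$$
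Fix $a>0$ and $\ell$. In $J(w)$, replace each $u_k$ by the left side of (4) with $b=\ell_k$, and each $c_k$ by the left side of (16) with $b=a\ell_k$. Call the result $H(w,a,\ell)$. Then $H\le J(w)$, with equality when $a=p_1w$ and $\ell=\ell(w)$. Collecting terms with (5) gives
$$H(w,a,\ell)=a\,(rK_\ell-\eta\cdot\ell)-a\sum_xr(x)K_\ell(x)\,\phi\Big(\frac{w(x)}{aK_\ell(x)}\Big).\tag{17}$$

If the triple is admissible, taking $a=1$ and $w=K_\ell$ gives (6). Conversely, assume (6) and take $a=p_1w$ and $\ell=\ell(w)$. Both terms in (17) are nonpositive. Hence $J(w)\le0$, and equality forces (7). If (7) holds, then (17) gives $J(w)=rw-\sum_k\eta_kp_kw=0$.

*Part 3.* The stated conditions are exactly those for equality throughout (15). ∎

## Appendix B: Proofs of Theorem 3 and Proposition 1

Call the vectors $\Phi(w)$ and $Q(h)$, for nonconstant columns $w$ and nonconstant real vectors $h$, *generators*. Positive multiples of generators are generators. Let $\mathcal C$ be the convex cone that they generate.

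**Lemma 2.** *The minimum in (9) is attained, and*
$$V(\epsilon)=\max\{\min_ku_k:(u,c)\in\mathcal C,\ c\le\epsilon\}.\tag{18}$$
*Let $(\lambda,\eta)$ attain (9). Every maximizer in (18) is a sum of at most $2m-2$ generators, all lying in the hyperplane $\lambda\cdot u=\eta\cdot c$. It has $c_k=\epsilon_k$ whenever $\eta_k>0$.*

*Proof.* Let $\mathcal G$ be the set of generators scaled so that $\sum_kc_k=1$. We first show that $\mathcal G$ is compact. The scaled vectors $Q(h)$ form a compact set, since we may assume that $p_1h=0$ and $\|h\|_\infty=1$.

Now take a sequence of nonconstant columns with $p_1w_n=1$, and pass to a convergent subsequence. If the limit is nonconstant, continuity applies. Otherwise, write $w_n=\mathbf 1+\rho_nh_n$ with $\rho_n\to0$, $p_1h_n=0$ and $\|h_n\|_\infty=1$. Along a further subsequence, $h_n$ tends to a nonconstant $h$. By Lemma 1, the scaled $\Phi(w_n)$ tend to the scaled $Q(h)$.

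It follows that $\mathcal C$ is closed and that the maximum in (18) is attained. Call it $V'$. If $(\lambda,\eta,0)$ is admissible, then $\lambda\cdot u\le\eta\cdot c$ holds on every $\Phi(w)$. By Lemma 1 it also holds on every $Q(h)$. So a maximizer satisfies
$$V'\le\lambda\cdot u\le\eta\cdot c\le\eta\cdot\epsilon.\tag{19}$$

Enlarge $\mathcal C$ as in Appendix A and take a supporting functional at $(V'\mathbf 1,\epsilon)$. This gives $\lambda,\eta\ge0$, not both zero, with $\lambda\cdot u\le\eta\cdot c$ on $\mathcal C$ and $V'\sum_k\lambda_k=\eta\cdot\epsilon$. Since $\epsilon>0$, we have $\lambda\ne0$. After normalization, this pair attains (9), and $V=V'$.

For any minimizing pair, (19) holds with equality. This gives the claim about $c_k$. It also places every generator in a representation of the maximizer in the stated hyperplane. That hyperplane has dimension $2m-2$, so Carathéodory's theorem for cones completes the proof. ∎

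*Proof of Theorem 3.* The upper bound is (15) with $\nu=0$. For the lower bound, take the generators from Lemma 2 and build a mechanism as follows.

- For each generator $\Phi(w_j)$, use the column $tw_j$. It contributes $t\Phi(w_j)$.
- For each generator $Q(h_j)$, use the two columns $\frac1{4m}(\mathbf 1\pm\sqrt{2mt}\,h_j)$. Their odd Taylor terms cancel, so together they contribute $tQ(h_j)+O(t^2)$.
- Add the column that brings the sum to $\mathbf 1$. It equals $b\mathbf 1-t\sum_jw_j$ for a constant $b\ge1/m$, so it contributes $O(t^2)$ by Lemma 1.

For small $t$, all columns are nonnegative. The utility is at least $tV-O(t^2)$, and the leakages are at most $t\epsilon_k+C_1t^2$ for some constant $C_1$. Replacing $t$ by $t'=t-C_1t^2/\min_k\epsilon_k$ makes the mechanism feasible. This proves the bound for small $t$, and increasing $C$ extends it to all $t$. ∎

*Proof of Proposition 1.* Let the columns of $W_t$ be $a_y(\mathbf 1+h_y)$. By Lemma 1, for a suitable constant $C_2$ the matrix
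$$B=\frac{1}{t(1+C_2\rho_t)}\sum_ya_yh_yh_y^T$$
is feasible in (10). The same lemma then bounds the utility by $t(1+O(\rho_t))V_E$.

Conversely, (10) is the problem (18) for the cone generated by the vectors $Q(h)$ alone. The proof of Lemma 2 applies to this cone, and the construction above gives a Euclidean family of slope $V_E$. That proof also gives the dual formula
$$V_E(\epsilon)=\min_{\lambda,\eta}\Big\{\eta\cdot\epsilon:\sum_k\lambda_k(\Delta_kh)^2\le\sum_k\eta_k\mathrm{Var}_kh\ \text{ for all }h\Big\}.\tag{20}$$
∎

## Appendix C: Proof of Theorem 4

The law of total variance gives
$$\bar\theta\,\mathrm{Var}_1h+\theta\,\mathrm{Var}_2h=\mathrm{Var}_{r_\theta}h-\theta\bar\theta(\Delta_2h)^2.$$
Also, $\Delta_2h$ is the covariance of $Z_\theta$ and $h$ under $r_\theta$. By the Cauchy–Schwarz inequality,
$$\bar\theta\,\mathrm{Var}_1h+\theta\,\mathrm{Var}_2h\ge\sigma(\theta)(\Delta_2h)^2,\tag{21}$$
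with equality at $h=Z_\theta$. Hence $\sigma(\theta)>0$, and (20) gives the formula for $V_E$.

Let $s^*(\theta)$ be the maximum of $u_2/c^\theta$ on the compact set $\mathcal G$. The choice $\eta=b(\bar\theta,\theta)$, $\nu=0$ is admissible exactly when $b\ge s^*(\theta)$. Thus $V=\min_\theta\epsilon(\theta)s^*(\theta)$. Clearly $R_\theta(\tau)\le s^*(\theta)$ for all $\tau$.

If some $Q(h)$ attains $s^*(\theta)$, then $s^*(\theta)=R_\theta(0)$ by (21). If some $\Phi(w)$ attains it, then $w$ satisfies (7) with $\eta=s^*(\theta)(\bar\theta,\theta)$ and $\nu=0$. By (5), $\ln w$ is then a constant plus a linear combination of
$$p_1/r_\theta=1-\theta Z_\theta\qquad\text{and}\qquad p_2/r_\theta=1+\bar\theta Z_\theta.$$
So $w=\beta e^{\tau Z_\theta}$ for some $\beta>0$ and $\tau\ne0$. In either case $s^*(\theta)=\max_\tau R_\theta(\tau)$, which proves (11).

In case 1, $V=\epsilon(\theta)R_\theta(0)\ge V_E$, so equality holds.

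In case 2, no $Q(h)$ attains $s^*(\theta)$. The at most two generators in Lemma 2 therefore come from columns $\beta_je^{\tau_jZ_\theta}$, where each $\tau_j$ maximizes $R_\theta$. The lemma gives (12) with the stated equalities. If $\theta=0$, keep only the column with the smaller ratio $c_2/c_1$ and rescale it so that $c_1=\epsilon_1$. The case $\theta=1$ is symmetric.

Any choice satisfying these conditions has $\sum_j\beta_ju_2(e^{\tau_jZ_\theta})=s(\theta)\epsilon(\theta)=V$. The mechanism (13) is then the one constructed in the proof of Theorem 3. ∎

## Appendix D: Proofs of Theorems 5 and 7

*Strict inequality.* Fix $\theta$ and let $\Lambda(\tau)=\ln(r_\theta e^{\tau Z_\theta})$. Put
$$w=e^{\tau Z_\theta-\Lambda(\tau)},\qquad z=\Lambda'(\tau)=\chi\tau+\tfrac12\kappa\tau^2+O(\tau^3).$$
Then $p_1w=1-\theta z$ and $p_2w=1+\bar\theta z$. Moreover,
$$\sum_xr_\theta(x)w(x)\ln w(x)=\tau z-\Lambda(\tau)=\frac{z^2}{2\chi}-\frac{\kappa z^3}{6\chi^3}+O(z^4).$$
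Subtracting $\bar\theta\phi(1-\theta z)+\theta\phi(1+\bar\theta z)$ gives
$$c^\theta(w)=\frac{\sigma z^2}2-\Big(\frac\kappa{\chi^3}-\theta\bar\theta(1-2\theta)\Big)\frac{z^3}6+O(z^4).$$
Since $f'''(1)=\alpha-2$, we also have
$$u_2(w)=\frac{z^2}2+(3\theta+\alpha-2)\frac{z^3}6+O(z^4).$$
Dividing,
$$R_\theta(\tau)=\frac1\sigma+\frac{S(\theta)}{3\sigma^2}\,z+O(z^2).\tag{22}$$

Suppose that $V=V_E$, and let $\theta$ attain the first minimum in (11). Since $s(\theta)\ge R_\theta(0)$, it also attains the second minimum, and $s(\theta)=R_\theta(0)$. By (22), $S(\theta)=0$.

The function $S$ is rational. If $S(0)S(1)\ne0$, it has finitely many zeros in $[0,1]$, all interior. At an interior minimizer of $\epsilon(\theta)/\sigma(\theta)$,
$$\frac{\epsilon_2-\epsilon_1}{\epsilon(\theta)}=\frac{\sigma'(\theta)}{\sigma(\theta)}.$$
The left side is strictly increasing in $\epsilon_2/\epsilon_1$. So each zero of $S$ accounts for at most one budget ratio.

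Both $S(0)$ and $S(1)$ are rational functions of $(p_1,p_2)$. To see that neither vanishes identically, choose $p_1$ and $d$ with $\sum_xd(x)=0$ and $\sum_xd(x)^3/p_1(x)^2\ne0$. For $p_2=p_1+\xi d$ and $\xi\to0$, the term $\kappa/\chi^3$ has order $\xi^{-3}$, while the other terms are $O(\xi^{-2})$. The two zero sets therefore have measure zero.

*Upper bounds on $\Gamma_m$.* Let $\psi(y)=(y-1)^2/\phi(y)$, extended continuously at $1$, and let $\zeta(y)=y/\psi(y)$. Taylor's formula gives
$$\frac1{\psi(y)}=\int_0^1\frac{1-v}{1-v+vy}\,dv.$$
Hence $\psi$ and $\zeta$ are increasing, $\psi(1)=2$ and $\zeta(1)=1/2$. Also $\zeta(y)\sim\ln y$ as $y\to\infty$.

Take a column with $\|w\|_\infty=1$, so that $\delta\le p_kw\le1$ for all $k$. Applying $(y-1)^2=\psi(y)\phi(y)$ at $y=w(x)/p_kw\le1/p_kw$ gives
$$\mathrm{Var}_kw\le\frac{c_k(w)}{\zeta(1/p_kw)}.\tag{23}$$
For $k\ge2$, let $\mu$ and $T\mu$ be the smaller and the larger of $p_1w$ and $p_kw$. Then $u_k(w)/\mu$ is either $f(T)$ or $Tf(1/T)$. Both functions vanish with their first derivatives at $1$, and both have second derivative at most $1/T$ for $T\ge1$. Therefore
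$$u_k(w)\le\mu\,\phi(T)=\frac{(\Delta_kw)^2}{\mu\,\psi(T)}.\tag{24}$$

Write the columns of a feasible mechanism as $a_yw_y$ with $\|w_y\|_\infty=1$. By (23) and (24),
$$\tfrac12\mathrm{Var}_kw_y\le c_k(w_y),\qquad\tfrac12(\Delta_kw_y)^2\ge\delta\,u_k(w_y).$$
So $B=\sum_ya_yw_yw_y^T$ is feasible in (10), and $U(\epsilon)\le V_E(\epsilon)/\delta$. Applying this to $t\epsilon$ and letting $t\to0$ gives $\Gamma_m(\delta)\le1/\delta$.

For $m=2$, multiply each term of $B$ by $2\zeta(1/(T\mu))$, using the values of $T$ and $\mu$ for that column. By (23), $B$ remains feasible. By (24), the utility of a column is at most its contribution to the objective in (10) times
$$\frac{1}{\mu\,\psi(T)\,\zeta(1/(T\mu))}=\frac{T\psi(1/(T\mu))}{\psi(T)}\le\frac{T\psi(1/(T\delta))}{\psi(T)}=\frac1{\delta\,\psi(T)\,\zeta(1/(T\delta))}.$$
Here $1\le T\le1/\delta$. Put $L=\ln(1/\delta)$. If $T\le L^2$, then
$$\psi(T)\,\zeta(1/(T\delta))\ge2\zeta(1/(L^2\delta))=(2-o(1))L.$$
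If $T>L^2$, the same product is at least $\psi(L^2)/2$, which exceeds $2L$ for small $\delta$. Thus $\Gamma_2(\delta)\le(1+o(1))/(2\delta L)$.

*Lower bounds on $\Gamma_m$.* Take $\epsilon=\mathbf 1$, $p_1=(\delta,1-\delta)$ and $p_2=(\delta+\xi,1-\delta-\xi)$, and let $\xi\downarrow0$. The column $e_1$ has
$$u_2(e_1)\sim\frac{\xi^2}{2\delta},\qquad c_k(e_1)=p_k(1)\ln\frac1{p_k(1)}.$$
For $m=2$, (18) gives $V\ge(1-o(1))\,\xi^2/(2\delta^2L)$, while $V_E\le\xi^2/(\delta(1-\delta))$. Hence $\Gamma_2(\delta)\ge(1-\delta)/(2\delta L)$.

For $m\ge3$, add $p_3=(1/2,1/2)$ and any further fixed hypotheses that differ from $p_1$ and have entries at least $\delta$. The constraint for $p_3$ gives $V_E\le4\xi^2$. For small $\xi$, the smallest utility of $e_1$ is $u_2(e_1)$, and each of its leakages is at most $1/e$. So $V\ge(1-o(1))\,e\xi^2/(2\delta)$, and $\Gamma_m(\delta)\ge e/(8\delta)$. ∎

## Appendix E: Proofs of Proposition 2 and Corollary 1

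Let $\ell_-<\ell_+$ be the two values of $p_2/p_1$. The columns with $p_1w=1$ are parametrized affinely by $\ell=p_2w\in[\ell_-,\ell_+]$. Put $P(\ell)=(\ell-\ell_-)(\ell_+-\ell)$. Differentiating (2) twice in $\ell$ gives
$$u_2''=\ell^{\alpha-2},\qquad c_1''=\frac1P,\qquad c_2''=\frac{\ell_-\ell_+}{\ell P}.$$

*Proof of Proposition 2.* Take a minimizer in Theorem 1. The columns of an optimal mechanism are zeros of $J\le0$. By (7), they correspond to interior points of $[\ell_-,\ell_+]$. Three distinct such zeros would give five zeros of $J'$, and hence four zeros of $J''$. However,
$$\ell^{2-\alpha}PJ''=P(\ell)-\eta_1\ell^{2-\alpha}-\eta_2\ell_-\ell_+\ell^{1-\alpha}.$$
On the right, only the coefficient of $\ell$ can be positive, and the coefficient of $\ell^2$ is $-1$. Descartes' rule of signs, which holds for real exponents, allows at most two positive zeros. So there are at most two nonproportional columns. There are exactly two because $U(\epsilon)>0$. ∎

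*Proof of Corollary 1.* Direct calculation gives
$$\chi_0:=\chi(0)=\frac{(1-2q)^2}{q(1-q)},\qquad\kappa(0)=\chi_0^2,\qquad P(\ell)=\chi_0\ell-(\ell-1)^2.$$
Since $\mathrm{Var}_1=\mathrm{Var}_2$, (21) shows that $\sigma(\theta)=1/\chi_0$ for all $\theta$. Thus $V_E=\chi_0\epsilon_1$.

For $\alpha=1$, the bound $P\le\chi_0\ell$ gives $u_2''\le\chi_0c_1''$. Both $u_2$ and $c_1$ vanish with their first derivatives at $\ell=1$. Hence $u_2\le\chi_0c_1$, and $V\le\chi_0\epsilon_1$.

For $\alpha<1$ and $\epsilon_1<\epsilon_2$, the second minimum in (11) is attained only at $\theta=0$. There $S(0)=(\alpha-1)/\chi_0\ne0$, so the argument following (22) rules out $V=V_E$. ∎

## Appendix F: Proof of Theorem 6

*Achievability.* In the proof of Theorem 3, realize each generator $Q(h)$ by the single column $\sqrt t\,(\mathbf 1+t^{1/4}h)$. By Lemma 1, it contributes $tQ(h)+O(t^{5/4})$. The last column is then within $O(t^{3/4})$ of a constant that tends to one, so it contributes $O(t^{3/2})$. Replacing $t$ by a suitable $t(1-o(1))$ restores feasibility. There are at most $2m-1$ outputs, which proves part 1.

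For $m=2$, one of the at most two generators has utility at least $V/2$. Realizing that generator alone gives $V_2\ge V/2$.

*Sources with rare symbols.* Let $\mathcal X=\{0\}\cup\mathcal R$. Fix positive vectors $v_x\in\mathbb R^m$, for $x\in\mathcal R$, whose sum is a multiple of $\mathbf 1$. For small $\delta$, set $p_k(x)=\delta v_{x,k}$ on $\mathcal R$ and put the remaining mass on $0$. Then $p_k(0)$ does not depend on $k$.

Write $L=\ln(1/\delta)$ and $\hat u_k(v)=v_1f(v_k/v_1)$, with $\hat u_k(0)=0$. Each $\hat u_k$ is subadditive. Define
$$\hat V_n=\max\Big\{\min_{k\ge2}\sum_{j=1}^n\hat u_k(v^j)\ :\ v^j\in\mathrm{cone}\{v_x:x\in\mathcal R\},\ \sum_jv^j\le\epsilon\Big\}.$$
Let $\hat V_*$ be the same maximum over lists that contain one nonnegative multiple of each $v_x$. Both maxima are attained, by compactness.

**Lemma 3.** *As $\delta\downarrow0$, we have $\liminf LV\ge\hat V_*$ and $\limsup LV_{n+1}\le\hat V_n$.*

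*Proof.* The column $e_x/\delta$ has $u_k=\hat u_k(v_x)$ and $c_k=v_{x,k}(L+O(1))$. The first claim follows from (18).

For the second claim, take a sequence $\delta\to0$ along which the limit superior is approached. For each $\delta$, choose $t\le1$ and a mechanism with at most $n+1$ outputs that is feasible for $t\epsilon$ and has utility at least $t(V_{n+1}-L^{-2})$. Multiply its columns by $L/t$. Their total leakage is now at most $L\epsilon$, and each total utility is at least $LV_{n+1}-1/L$.

Pass to a subsequence along which the mass $a=p_1w$ of each column converges in $[0,\infty]$. The masses sum to $L/t\to\infty$, so at most $n$ of them stay bounded.

Consider first a column of bounded mass. We may assume that $w(0)\to b_0$ and $\delta w(x)\to b_x$ for $x\in\mathcal R$. Put $v=\sum_{x\in\mathcal R}b_xv_x$. Writing $\ln w(x)=L+\ln(\delta w(x))$ on $\mathcal R$ gives
$$c_k(w)=L\sum_{x\in\mathcal R}v_{x,k}\,\delta w(x)+O(1).$$
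Hence $c_k(w)/L\to v_k$. Also $u_k(w)\to\hat u_k(v+b_0\mathbf 1)\le\hat u_k(v)$.

It remains to show that $u_k(w)\to0$ when $a\to\infty$. Put $y_x=w(x)/a$ and $y^*=\max_{x\in\mathcal R}y_x$. Below, $C$ denotes constants independent of $\delta$. From (2) and the leakage bound,
$$a\delta\sum_{x\in\mathcal R}\phi(y_x)\le CL.\tag{25}$$
The likelihood ratios stay in a fixed compact subset of $(0,\infty)$, and $\ell_k(w)-1=\sum_{x\in\mathcal R}\Delta_k(x)(y_x-1)$. With $\psi$ as in Appendix D, it follows that
$$u_k(w)\le Ca\delta^2\sum_{x\in\mathcal R}(y_x-1)^2\le C\delta L\,\psi(y^*).$$
If $y^*\le\delta^{-1/2}$, then $\psi(y^*)\le2\delta^{-1/2}$, so $u_k(w)\le C\sqrt\delta\,L$.

Otherwise, $\phi(y^*)\ge y^*L/3$ for small $\delta$. This gives $\psi(y^*)\le3y^*/L$ and, by (25), $\delta y^*\le C/a$. So $u_k(w)\le C/a$. In both cases $u_k(w)\to0$.

The limits $v$ of the bounded columns are feasible for $\hat V_n$, and the claim follows. ∎

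*Proof of part 2.* Let $\ell_-=1/2$, and let $\ell_+$ be slightly larger than the point above $1$ at which $f$ equals $f(1/2)$. Write the chord of $f$ through $\ell_-$ and $\ell_+$ as $A_0+A_1(\ell-1)$. By continuity, we can arrange that $A_1>0$ and $A_0>(m-1)A_1$.

For $k=2,\dots,m$, take two rare symbols with vectors
$$v_{k,+}=(1-\ell_-)\big(\mathbf 1+(\ell_+-1)e_k\big),\qquad v_{k,-}=(\ell_+-1)\big(\mathbf 1+(\ell_--1)e_k\big).\tag{26}$$
These $2m-2$ vectors sum to a multiple of $\mathbf 1$. Let $\epsilon=\mathbf 1$. On the cone that they generate,
$$\sum_{k\ge2}\hat u_k(v)\le\big(A_0-(m-1)A_1\big)v_1+A_1\sum_{k\ge2}v_k.\tag{27}$$
Indeed, equality holds at each vector in (26), and the left side is subadditive. Any two of those vectors differ in some ratio $v_k/v_1$. Since $f$ is strictly convex, equality in (27) holds only at their multiples.

Summing (27) over a feasible list bounds its smallest utility by $A_0/(m-1)$. Equal weights on the vectors (26) attain this bound, so $\hat V_*=A_0/(m-1)$.

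Any list attaining the bound consists of multiples of the vectors (26). It also sums to exactly $\mathbf 1$, because all coefficients on the right of (27) are positive. For each $k$, positive utility requires one of $v_{k,+}$ and $v_{k,-}$ to appear. Equality of coordinates $1$ and $k$ in the sum then requires the other. The list therefore has at least $2m-2$ members, and $\hat V_{2m-3}<\hat V_*$. By Lemma 3, $V_{2m-2}<V$ for small $\delta$.

*Sharpness in part 3.* Use (26) with $m=2$, $\ell_+=T>1$ and $\ell_-=1/T$. Take the budgets
$$\epsilon=\frac{(1,\,T)}{f(T)}+\frac{(1,\,1/T)}{f(1/T)}.$$
The two summands show that $\hat V_*\ge2$.

A single nonzero feasible vector $v$ has $\ell=v_2/v_1\in[1/T,T]$. If $\ell\le1$, then $\hat u_2(v)\le\epsilon_1f(1/T)$. If $\ell\ge1$, then $\hat u_2(v)=v_2f(\ell)/\ell\le\epsilon_2f(T)/T$, because $f(\ell)/\ell$ increases on $[1,\infty)$. Hence
$$\hat V_1\le1+\max\Big\{\frac{f(1/T)}{f(T)},\ \frac{f(T)}{T^2f(1/T)}\Big\}.$$
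As $T\to\infty$, we have $f(1/T)\to1/\alpha$, $f(T)\to\infty$ and $f(T)=O(T\ln T)$. So the right side tends to $1$. By Lemma 3, taking $T$ large and then $\delta$ small brings $V_2/V$ arbitrarily close to $1/2$. ∎

## References

[1] J. Liao, L. Sankar, V. Y. F. Tan, and F. du Pin Calmon, "Hypothesis testing under mutual information privacy constraints in the high privacy regime," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 4, 2018. arXiv:1704.08347.

[2] J. Liao, L. Sankar, V. Y. F. Tan, and F. du Pin Calmon, "Hypothesis testing in the high privacy limit," in *Proc. Allerton Conf.*, 2016. arXiv:1607.00533.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[4] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

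[5] J. Liao, L. Sankar, F. P. Calmon, and V. Y. F. Tan, "Hypothesis testing under maximal leakage privacy constraints," arXiv:1701.07099, 2017.

[6] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," arXiv:1407.1338, 2014.

[7] A. Pensia, A. R. Asadi, V. Jog, and P.-L. Loh, "Simple binary hypothesis testing under local differential privacy and communication constraints," arXiv:2301.03566, 2023.

[8] N. Ravi, "Structure and complexity of optimal locally private channels for M-ary hypothesis testing," arXiv:2612.28090, 2026.

[9] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[10] H. Hsu, S. Asoodeh, S. Salamatian, and F. P. Calmon, "Generalizing bottleneck problems," arXiv:1802.05861, 2018.

[11] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, 1972.

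[12] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," arXiv:physics/0004057, 2000.

[13] A. Caplin, M. Dean, and J. Leahy, "Rational inattention, optimal consideration sets, and stochastic choice," *Rev. Econ. Stud.*, vol. 86, no. 3, 2019.

[14] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inf. Theory*, vol. 67, no. 4, 2021.

[15] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[16] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[17] V. Ngampruetikorn and D. J. Schwab, "Perturbation theory for the information bottleneck," in *Proc. NeurIPS*, 2021. arXiv:2105.13977.

[18] A. Makur and L. Zheng, "Linear bounds between contraction coefficients for $f$-divergences," arXiv:1510.01844, 2015.
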